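\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\term}[1]{{\bf\em #1}}

\title{Square-free 2-matchings with arbitrary weights in subcubic graphs -- the limits of half-edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paluch and Wasylkiewicz reduced the maximum weight square-free $2$-matching problem in subcubic graphs to one matching computation, assuming that the weights are vertex-induced on every square. We determine what such reductions can achieve without this assumption. The {\em defect} of a square is the smaller of two numbers: the weight of its lightest edge, and the difference between the weights of its two pairs of opposite edges. Let $D$ be the sum of all defects. For every subcubic graph with nonnegative weights, two matching computations give a solution of weight at least $\opt-D/2$ in time $O(n^2\log n)$.

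No choice of gadgets does better. Consider reductions that replace $k$ disjoint, identically weighted squares of positive defect by gadgets independent of the rest of the graph, and take the best of several matching optima. We prove that an exact reduction needs exactly $2^k$ matching computations. For fixed $0<\alpha<1/2$, additive error $\alpha D$ needs $2^{(1-H(\alpha))k+o(k)}$ of them, where $H$ is the binary entropy. Half-edges attain both bounds.

Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm has additive error $(1/12-\varepsilon)D$. Moreover, for every fixed rational weighting of a square with positive defect, the problem is hard to approximate already in cubic bipartite graphs all of whose squares are weighted in this way.
\end{abstract}

\section{Introduction}

A \emph{$2$-matching} of a graph is a set of edges that forms vertex-disjoint paths and cycles. It is \emph{square-free} if none of these cycles has length four, and \emph{$C_4$-free} if none has length three or four. Given nonnegative weights on the edges, we look for a square-free $2$-matching of maximum weight. We work in \emph{subcubic} graphs, whose degrees are at most three.

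B\'erczi and Kobayashi~\cite{BK} proved that this problem is NP-hard even in cubic bipartite planar graphs. They also showed that it is polynomial in subcubic graphs if the weights are \emph{vertex-induced} on every square. This means that the two pairs of opposite edges of each square have the same weight. Under the same assumption, Paluch and Wasylkiewicz~\cite{PW} gave a simple $O(n^2\log n)$ algorithm. It replaces squares with gadgets made of \emph{half-edges} and computes one maximum weight matching with degree constraints.

In this paper we ask how far the assumption can be relaxed, both for this method and for arbitrary algorithms. The answers are governed by one quantity. For a square $s$, let $\delta(s)$ be the difference between the weights of its two pairs of opposite edges, and let $\mu(s)$ be the weight of its lightest edge. The \emph{defect} of $s$ is $d(s)=\min\{\delta(s),\mu(s)\}$. We write $D$ for the sum of the defects of all squares.

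{\em Half-edges for arbitrary weights.} For every subcubic graph with nonnegative weights, we find a square-free $2$-matching of weight at least $\opt-D/2$ by two matching computations, in time $O(n^2\log n)$. If there are $k$ squares of positive defect and they are pairwise disjoint, then $2^k$ computations give an optimum. Intermediate numbers of computations give intermediate errors (Theorem~\ref{thm:upper}). When all squares are pairwise disjoint, we also obtain approximation ratio $8/9$. The only earlier guarantee we know of for arbitrary weights is the ratio $3/4$, obtained by deleting the lightest edge from each square of a maximum weight $2$-matching.

{\em A lower bound for gadgets.} Our main result says that this trade-off is optimal (Theorem~\ref{thm:gadgets}). Take $k$ disjoint squares with the same weights and a positive defect. Allow a gadget to be a graph of any size, with any weights and degree intervals, that replaces all $k$ squares at once. The gadget may not depend on the rest of the input. A reduction is a family of gadgets, and it estimates $\opt$ by the best of the resulting matching optima. We determine the size of the smallest such family:
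\begin{center}
\begin{tabular}{c|c}
additive error & number of gadgets\\ \hline
$0$ & $2^k$\\
$\alpha D$, for fixed $0<\alpha<1/2$ & $2^{(1-H(\alpha))k+o(k)}$\\
$D/2$ & at most $2$
\end{tabular}
\end{center}
Here $H$ is the binary entropy function. Thus lowering the constant $1/2$ by any fixed amount raises the number of matching computations from two to exponentially many. This bound needs no complexity assumption.

{\em Lower bounds for all algorithms.} Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm has error $(1/12-\varepsilon)D$ for a fixed $\varepsilon>0$ (Theorem~\ref{thm:twelfth}). We leave the gap between $1/12$ and $1/2$ open. The defect is also the right measure for each weighting of a square separately. There is an absolute constant $c>0$ such that, for \emph{every} rational weighting with positive defect, error $cD$ is NP-hard to achieve in cubic bipartite graphs whose squares all have this weighting (Theorem~\ref{thm:pattern}). Hence the only rational weightings that can be added to the vertex-induced ones without losing tractability are those with an edge of weight zero. The graphs used in our lower bounds have no triangles, so these bounds apply to $C_4$-free $2$-matchings as well.

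{\bf Related work} The hardness results that we know of concern particular weights. Besides~\cite{BK}, they include NP-hardness for $C_4$-free $2$-matchings~\cite{Vornberger} and in bipartite graphs~\cite{Kiraly}, and Manthey's APX-hardness for cycle covers of complete graphs with weights $0,1,2$~\cite{Manthey}. Makai~\cite{Makai} and Takazawa~\cite{Takazawa} solved the vertex-induced case in bipartite graphs. Kobayashi, Szab\'o and Takazawa~\cite{KST} showed that in bipartite graphs the same condition characterizes M-concavity of the optimum as a function of the degrees. In general graphs, M\"omke~\cite{Momke} recently gave a polynomial algorithm for the weighted triangle-free problem, and Noguchi and Terao~\cite{NT} gave an approximation scheme for the unweighted square-free problem.

We build on several earlier ideas. The exchanges in Claim~\ref{cl:repair} are those of~\cite{PW}. Our gadget is the one that Paluch and Wasylkiewicz~\cite{PW2} use for complements of $t$-matchings, with one more edge and different weights. Kazda, Kolmogorov and Rol\'inek~\cite{KKR} used alternating paths to show that a certain constraint has no matching gadget. Dantsin et al.~\cite{Dantsin} used covering codes to trade off the number of starting points against their distance from a solution. The reduction in Theorem~\ref{thm:pattern} follows~\cite{BK} in starting from independent sets in cubic graphs. What is new there is a choice of weights that works for every weighting of the square.

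\section{Preliminaries}

Throughout, $G=(V,E)$ is a simple subcubic graph on $n$ vertices with weights $w:E\to\mathbb{R}_{\ge0}$. We write $\opt(G)$ for the maximum weight of a square-free $2$-matching. An algorithm has \term{error} $\Delta$ if its solution has weight at least $\opt(G)-\Delta$. A set of edges \term{covers} the endpoints of its edges. A set $M$ is a square-free $2$-matching if and only if $E\setminus M$ covers every vertex of degree three and contains an edge of every square.

We identify a square $s=(v_1,v_2,v_3,v_4)$ with its edges $e_i=(v_i,v_{i+1})$, where $v_5=v_1$. We fix the numbering so that $w(e_1)+w(e_3)\le w(e_2)+w(e_4)$. The edges $e_1,e_3$ are \term{light} in $s$, and $e_2,e_4$ are \term{heavy} in $s$. The \term{pattern} of $s$ is the quadruple $(w(e_1),\dots,w(e_4))$. Put
\[
\delta(s)=w(e_2)+w(e_4)-w(e_1)-w(e_3),\qquad \mu(s)=\min_i w(e_i),
\]
\[
d(s)=\min\{\delta(s),\mu(s)\},\qquad D=\sum_s d(s).
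\]
A square is \term{defective} if $d(s)>0$. The equality $\delta(s)=0$ holds exactly when there are real \term{potentials} $r(v_i)$ with $w(e_i)=r(v_i)+r(v_{i+1})$ for all $i$. Since $G$ is subcubic, every edge lies in at most four squares, and two squares with a common vertex have a common edge.

Suppose every vertex $v$ of a graph has a \term{capacity interval} $[l(v),u(v)]$ with integer ends. An \term{$(l,u)$-matching} is a set of edges in which the degree of every vertex lies in its interval.

\begin{theorem}[Gabow~\cite{Gabow}]\label{thm:gabow}
In a graph with $n$ vertices, $m$ edges and real weights, a maximum weight $(l,u)$-matching can be found in time $O\big((\sum_v u(v))\,m\log n\big)$.
\end{theorem}

Let $B(k,R)=\sum_{i\le R}\binom{k}{i}$ be the size of a Hamming ball of radius $R$ in $\{0,1\}^k$.

\begin{theorem}[Kleitman~\cite{Kleitman}]\label{thm:kleitman}
Let $R$ be an integer with $0\le R<k/2$. A subset of $\{0,1\}^k$ in which any two words differ in at most $2R$ positions has at most $B(k,R)$ elements.
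\end{theorem}

\section{Outline of the Algorithm}

A \term{marking} chooses one of the two light edges in every square. An edge lying in two squares may be marked in one and unmarked in the other. We run the following procedure for several markings and keep the best output. Components isomorphic to $K_4$ are solved by inspection, so in this section and the next we assume that there are none.

\begin{algorithm}[H]
\begin{description}
\item[\rm\em Step 1.] Compute the repair cost of every square. Build a graph $G'$ by adding a gadget, weighted according to the marking, to each square of positive repair cost.
\item[\rm\em Step 2.] Find a maximum weight $(l,u)$-matching $M'$ of $G'$.
\item[\rm\em Step 3.] Let $M$ consist of the edges of $G$ that belong to $M'$ and are not selected by any gadget.
\item[\rm\em Step 4.] While $M$ contains a square, repair it.
\end{description}
\caption{Computing a square-free $2$-matching for a given marking. Repairs, gadgets and selected edges are defined in Section~\ref{sec:upper}.}
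\label{alg:main}
\end{algorithm}

\begin{claim}\label{cl:time}
One run of Algorithm~\ref{alg:main} takes time $O(n^2\log n)$.
\end{claim}
\begin{proof}
There are $O(n)$ squares. Steps 1, 3 and 4 spend constant time on each of them, since a repair is local and creates no square. The graph $G'$ has size $O(n)$ and bounded capacities, so Theorem~\ref{thm:gabow} bounds the time of Step 2.
\end{proof}

\section{Half-edges for arbitrary weights}\label{sec:upper}

We first bound the cost of removing a square from a $2$-matching.

\begin{definition}\label{def:repair}
The \term{repair cost} $\rho(s)$ of a square $s$ is the smallest of the following numbers:
\begin{enumerate}
\item $\mu(s)$;
\item $0$, if $s$ shares two edges with another square $s'$ and $w(s)\le w(s')$;
\item for each square $s'$ that shares exactly one edge $e$ with $s$, the number $0$ if $e$ is light in $s'$, and the number $\delta(s')$ if $e$ is heavy in $s'$.
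\end{enumerate}
The square $s$ is \term{problematic} if $\rho(s)>0$.
\end{definition}

\begin{claim}\label{cl:repair}
If a $2$-matching $M$ contains a square $s$, then we can remove $s$ from $M$, creating no new square and losing weight at most $\rho(s)$.
\end{claim}
\begin{proof}
We follow the three items of Definition~\ref{def:repair}. In the first case we delete the lightest edge of $s$.

In the second case the two common edges are adjacent, because otherwise the two squares would form a $K_4$. So $s=(x,p,y,q)$ and $s'=(x,p,y,q')$. Since $w(s)\le w(s')$, we may assume by symmetry that $w(x,q)\le w(x,q')$. We replace $(x,q)$ with $(x,q')$. The edge $(y,q')$ is not in $M$, so the degree of $q'$ is still at most two. The new edge lies on the path $q,y,p,x,q'$, which has five vertices, and hence lies on no square of the new $2$-matching.

In the third case let $s=(p,q,x,y)$ and $s'=(x,y,y',x')$. The vertices $x',y'$ lie outside $s$. Indeed, if $y'$ were in $s$, then $y'=q$ and $x'=p$, and $(p,q)$ would be a second common edge. The argument for $x'$ is symmetric. We delete $(x,y)$, delete $(x',y')$ if it is in $M$, and add $(x,x')$ and $(y,y')$. The result is a $2$-matching, because it omits an edge at each of $x,y,x',y'$. The loss is at most
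\[
w(x,y)+w(x',y')-w(x,x')-w(y,y').
\]
This equals $\delta(s')$ if $(x,y)$ is heavy in $s'$, and $-\delta(s')$ otherwise. The new edges lie on the six-vertex path $y',y,p,q,x,x'$, so they lie on no square.
\end{proof}

By the second item of Definition~\ref{def:repair}, two problematic squares share at most one edge. It follows that every edge $(x,y)$ lies in at most two problematic squares. Indeed, among three squares through $(x,y)$, two use the same second edge at $x$.

We now construct $G'$, starting from $G$ with all its edges and weights. Let $s=(v_1,v_2,v_3,v_4)$ be problematic. If the weight of its marked edge is raised by $\delta(s)$, the weights on $s$ become vertex-induced. So there are potentials $r_s$ such that for every edge $(p,q)$ of $s$,
\begin{equation}\label{eq:pot}
r_s(p)+r_s(q)=
\begin{cases}
w(p,q)+\delta(s)&\text{if $(p,q)$ is marked in $s$,}\\
w(p,q)&\text{otherwise.}
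\end{cases}
\end{equation}
The \term{gadget} for $s$ has two new vertices $a_s$ and $b_s$, each with capacity interval $[2,2]$. We join $a_s$ to $v_1$ and $v_3$, and we join $b_s$ to $v_2$ and $v_4$. These four edges are the \term{half-edges} of $s$, and the one at $v_i$ has weight $r_s(v_i)$. We also add the edge $(a_s,b_s)$ of weight $\rho(s)$; see Figure~\ref{fig:gadget}. A vertex of $G$ that lies in $j$ problematic squares gets the interval $[0,2+j]$. Thus the only constraint at the vertices of $G$ is that each vertex of degree three in $G$ must omit at least one of its edges in $G'$.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[dot/.style={circle,fill,inner sep=1.7pt}]
\node[dot,label=above:$v_1$] (1) at (0,3) {};
\node[dot,label=above:$v_2$] (2) at (5,3) {};
\node[dot,label=below:$v_3$] (3) at (5,0) {};
\node[dot,label=below:$v_4$] (4) at (0,0) {};
\node[dot,label=left:$a_s$] (a) at (1.5,1.7) {};
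\node[dot,label=right:$b_s$] (b) at (3.5,1.7) {};
\draw (1)--node[above]{$e_1$}(2)--node[right]{$e_2$}(3)
      --node[below]{$e_3$}(4)--node[left]{$e_4$}(1);
\draw[dashed] (1)--(a)--(3) (2)--(b)--(4);
\draw[very thick] (a)--node[above]{$\rho(s)$}(b);
\draw (1)--+(-0.6,0.3) (2)--+(0.6,0.3) (3)--+(0.6,-0.3) (4)--+(-0.6,-0.3);
\end{tikzpicture}
\caption{A problematic square with its gadget. Half-edges are dashed.}
\label{fig:gadget}
\end{figure}

An $(l,u)$-matching $M'$ omits exactly one edge at $a_s$ and exactly one at $b_s$. There are two possibilities.
\begin{itemize}
\item It omits $(a_s,b_s)$. We say that $s$ is \term{skipped} and that its \term{price} is $\rho(s)$.
\item It omits the half-edges at the ends of some edge $(p,q)$ of $s$. We say that $s$ \term{selects} $(p,q)$ and that its price is $r_s(p)+r_s(q)$.
\end{itemize}
Let $\val(M')$ be the weight of $M'$ minus the total weight of all edges added to $G$. Then $\val(M')$ equals $w(M'\cap E)$ minus the sum of the prices. The next two theorems relate these values to the weights of square-free $2$-matchings.

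\begin{theorem}\label{thm:encode}
Let $M$ be a square-free $2$-matching of $G$. For every problematic square $s$, fix an edge $e(s)\in s\setminus M$. Call two problematic squares \term{partners} if the same edge was fixed for both, and call the remaining ones \term{single}. Then for every marking, $G'$ has an $(l,u)$-matching $M'$ with
\[
\val(M')\ \ge\ w(M)-\sum_{\substack{s\text{ single}\\ e(s)\text{ marked in }s}}d(s)
-\sum_{\{s,s'\}\text{ partners}}\min\{d(s),d(s')\}.
\]
\end{theorem}
\begin{proof}
Each problematic square $s$ will either select $e(s)$ or be skipped, and no edge will be selected twice. We let $M'$ consist of $M$, the selected edges, and the gadget edges that correspond to these decisions. A vertex $v$ of degree three in $G$ has an edge $e\notin M$. If $e$ is not selected, then $M'$ omits $e$. If $e$ is selected, then $M'$ omits a half-edge at $v$. So $M'$ is an $(l,u)$-matching.

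By~\eqref{eq:pot}, $w(M)-\val(M')$ is a sum of losses, one for each problematic square. Selecting an unmarked edge loses nothing, selecting the marked edge loses $\delta(s)$, and skipping loses $\rho(s)$.

Let $s$ be single. If $e(s)$ is unmarked, we select it. Otherwise we take the cheaper decision and lose $\min\{\delta(s),\rho(s)\}\le d(s)$.

Let $s,s'$ be partners. A square has at most one partner, and $e=e(s)=e(s')$ is the only common edge of $s$ and $s'$. Since $\rho(s)>0$, the edge $e$ is heavy in $s'$ and $\rho(s)\le\delta(s')$. Likewise, $e$ is heavy in $s$ and $\rho(s')\le\delta(s)$. In particular, $e$ is unmarked in both squares. We skip the square with the smaller repair cost and let the other one select $e$. The loss is
\[
\min\{\rho(s),\rho(s')\}\le\min\{\mu(s),\delta(s'),\mu(s'),\delta(s)\}=\min\{d(s),d(s')\}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:decode}
From any $(l,u)$-matching $M'$ of $G'$, Steps 3 and 4 of Algorithm~\ref{alg:main} produce a square-free $2$-matching $M$ with $w(M)\ge\val(M')$.
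\end{theorem}
\begin{proof}
Consider the set $M$ after Step 3. At a vertex of degree three in $G$, the matching $M'$ omits either an edge of $G$ or a half-edge. In the latter case the vertex is an end of a selected edge. So $M$ is a $2$-matching. By~\eqref{eq:pot}, the price of a square that selects an edge is at least the weight of that edge. These prices therefore pay for Step 3.

Every square of $M$ is either skipped or has repair cost zero. By Claim~\ref{cl:repair}, we can remove these squares one at a time, and the prices of the skipped squares pay for all repairs.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $G$ be a subcubic graph with nonnegative weights.
\begin{enumerate}
\item Two runs of Algorithm~\ref{alg:main} give a square-free $2$-matching of weight at least $\opt(G)-D/2$, in time $O(n^2\log n)$.
\item Suppose that $G$ has $k\ge1$ defective squares, which are pairwise disjoint and have defects at most $d$. Then $2^k$ runs give an optimum. For every integer $0\le R\le k$, there is a set of at most $\lceil k2^k/B(k,R)\rceil$ markings, depending only on $k$ and $R$, for which the best run has error at most $Rd$.
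\end{enumerate}
In each case the bound already holds for the best value $\val(M')$ found in Step 2.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:encode} to an optimal $M$, using the same edges $e(s)$ for all markings. By Theorem~\ref{thm:decode}, it suffices to bound the best value.

For the first statement, mark $e_1$ in every square in one run and $e_3$ in every square in the other. A single square $s$ loses at most $d(s)$, and does so in at most one run. Partners $s,s'$ lose at most $(d(s)+d(s'))/2$ in each run. So the average loss is at most $D/2$.

For the second statement, note that partners share an edge. Hence one of them has defect zero, and they lose nothing. Only the marks in the defective squares matter, so we identify markings with words of $\{0,1\}^k$. Choose a word $z^*$ that marks an edge other than $e(s)$ in each problematic defective square $s$. A word at Hamming distance at most $R$ from $z^*$ loses at most $Rd$, and $z^*$ itself loses nothing.

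It remains to find few words such that every word is within distance $R$ of one of them. Choose $\lceil k2^k/B(k,R)\rceil$ words independently and uniformly at random. A fixed word is at distance greater than $R$ from all of them with probability at most $e^{-k}$. Since $2^ke^{-k}<1$, some choice works for all words.
\end{proof}

\begin{corollary}
In subcubic graphs with nonnegative weights and pairwise disjoint squares, an $8/9$-approximation can be found in time $O(n^2\log n)$.
\end{corollary}
\begin{proof}
The three heaviest edges of a square weigh $w(s)-\mu(s)\ge3\mu(s)+\delta(s)\ge4d(s)$. Taken over all squares, they form a solution of weight at least $4D$. Let $A$ be the weight of the better of this solution and the one from Theorem~\ref{thm:upper}. Then $\opt(G)\le A+D/2\le9A/8$.
\end{proof}

\section{A lower bound for gadgets}\label{sec:gadgets}

Fix a pattern of defect $d>0$. Let $S$ be the union of $k\ge1$ disjoint squares with this pattern. A \term{completion} of $S$ is a weighted subcubic graph that contains $S$ and has no other squares. Every completion has $D=kd$.

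\begin{definition}\label{def:family}
A \term{gadget for $S$} is a graph $\Gamma$ whose vertex set contains $V(S)$, together with real edge weights, capacity intervals and a real constant $C_\Gamma$. Parallel edges are allowed.

For a completion $G$, delete the edges of $S$, add the edges and the new vertices of $\Gamma$, and give every vertex outside $\Gamma$ the interval $[0,2]$. Let $\val_\Gamma(G)$ be the maximum weight of an $(l,u)$-matching of this graph minus $C_\Gamma$, or $-\infty$ if there is none. A finite family $\mathcal G$ of gadgets has \term{error} at most $\Delta$ if for every completion $G$,
\[
\opt(G)-\Delta\ \le\ \max_{\Gamma\in\mathcal G}\val_\Gamma(G)\ \le\ \opt(G).
\]
\end{definition}

A gadget may be arbitrarily large and may link different squares. For a vertex-induced pattern, the construction of~\cite{PW} is a family with one gadget and error zero.

\begin{theorem}\label{thm:gadgets}
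Let $R$ be an integer with $0\le R<k/2$. Every family of gadgets for $S$ with error smaller than $(R+\frac12)d$ has at least
\[
\frac{2^k}{B(k,R)}
\]
members. Conversely, there is a family of at most $\lceil k2^k/B(k,R)\rceil$ gadgets with error at most $Rd$. There is also a family of $2^k$ gadgets with error zero, and one of two gadgets with error at most $kd/2$.
\end{theorem}

The table in the introduction follows by taking $R=0$, and by taking $R=\lceil\alpha k\rceil$ and $R=\lfloor\alpha k\rfloor$ together with the estimate $B(k,R)=2^{H(\alpha)k+o(k)}$.

We prepare the proof with three claims. For a set $Z$ of vertices of a square $s$, let $g(Z)$ be the minimum weight of a \emph{nonempty} set of edges of $s$ that covers $Z$. For $X\subseteq V(S)$, put
\[
f(X)=\sum_{s}\big(w(s)-g(X\cap V(s))\big).
\]
This is the largest weight that a square-free $2$-matching can collect in $S$ if it uses an outside edge at each vertex of $X$.

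The corresponding quantity for a gadget is
\[
h_\Gamma(X)=\max_F w(F)-C_\Gamma .
\]
Here $F$ ranges over the edge sets of $\Gamma$ that satisfy all its capacity intervals once one extra edge is counted at each vertex of $X$. We put $h_\Gamma(X)=-\infty$ if there is no such set.

\begin{claim}\label{cl:pointwise}
If $\mathcal G$ has error at most $\Delta$, then $f(X)-\Delta\le\max_{\Gamma\in\mathcal G}h_\Gamma(X)\le f(X)$ for every $X\subseteq V(S)$.
\end{claim}
\begin{proof}
Let $G$ be $S$ with a pendant edge of weight $W$ at each vertex of $X$. For large $W$ we have $\opt(G)=W|X|+f(X)$. As $W\to\infty$, the difference $\val_\Gamma(G)-W|X|$ tends to $h_\Gamma(X)$, also when the latter is $-\infty$. The claim now follows from Definition~\ref{def:family}.
\end{proof}

Let $Z_0=\{v_1,v_2\}$ and $Z_1=\{v_3,v_4\}$ be the ends of the two light edges of a square. The next claim explains the definition of the defect.

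\begin{claim}\label{cl:pair}
Let $Z$ and $Z'$ be complementary subsets of $V(s)$ with $Z\notin\{Z_0,Z_1\}$. Then $g(Z)+g(Z')\ge g(Z_0)+g(Z_1)+d$.
\end{claim}
\begin{proof}
Clearly $g(Z_0)+g(Z_1)\le w(e_1)+w(e_3)$. Let $N$ and $N'$ attain $g(Z)$ and $g(Z')$. Their union covers all four vertices, so it contains both heavy edges or both light edges.

In the first case $w(N)+w(N')\ge w(e_1)+w(e_3)+\delta(s)$. In the second case, if $|N|+|N'|\ge3$, then $w(N)+w(N')\ge w(e_1)+w(e_3)+\mu(s)$. Otherwise $N$ and $N'$, being nonempty, are $\{e_1\}$ and $\{e_3\}$ in some order. This forces $Z\in\{Z_0,Z_1\}$, which is excluded.
\end{proof}

For $z\in\{0,1\}^k$, let $X_z\subseteq V(S)$ meet the $i$-th square in $Z_{z_i}$. We show that a gadget cannot be accurate at two distant words.

\begin{claim}\label{cl:exchange}
Suppose that $h_\Gamma\le f$. If $z$ and $z'$ differ in $j$ positions, then
\[
h_\Gamma(X_z)+h_\Gamma(X_{z'})\ \le\ f(X_z)+f(X_{z'})-jd.
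\]
\end{claim}
\begin{proof}
We may assume that the left side is finite. Attach to $\Gamma$ a pendant edge of weight zero at every vertex of $S$. Take edge sets attaining $h_\Gamma(X_z)$ and $h_\Gamma(X_{z'})$, and add to them the pendant edges at $X_z$ and $X_{z'}$, respectively. The resulting sets $F$ and $F'$ satisfy all capacity intervals of $\Gamma$.

At each vertex of $\Gamma$, form as many disjoint pairs as possible, each consisting of an edge of $F\setminus F'$ and an edge of $F'\setminus F$. These pairs link the edges of $F\triangle F'$ into alternating trails, open or closed. The unpaired edges at a vertex all lie in $F$ or all lie in $F'$. Hence, for any union $T$ of trails, the degrees of a vertex in $F\triangle T$ and in $F'\triangle T$ lie between its degrees in $F$ and in $F'$. So both new sets satisfy the capacity intervals. Their total weight is $w(F)+w(F')$.

Let $J$ be the set of the $j$ squares on which $z$ and $z'$ differ. The pendant edges in $F\triangle F'$ are precisely the four at each square of $J$. A trail contains at most two of them, and the number of trails containing exactly one is even. Pair up the latter trails arbitrarily. Regard each such pair, and each trail with two pendant edges, as an edge between the corresponding squares. This gives a $4$-regular multigraph on $J$, possibly with loops.

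Every component of this multigraph has an even number of edges. Colour them alternately red and blue along an Euler tour. Each square then has exactly two red edge ends. Let $T$ be the union of the trails that make up the red edges.

Let $Y$ and $Y'$ be the sets of vertices of $S$ whose pendant edges lie in $F\triangle T$ and $F'\triangle T$, respectively. Outside $J$, they agree with $X_z$ and $X_{z'}$. On a square of $J$ they are complementary, and $Y$ differs from $X_z$ in exactly two vertices. So on that square $Y$ is neither $Z_0$ nor $Z_1$. By Claim~\ref{cl:pair},
\begin{align*}
h_\Gamma(X_z)+h_\Gamma(X_{z'})&\le h_\Gamma(Y)+h_\Gamma(Y')\\
&\le f(Y)+f(Y')\ \le\ f(X_z)+f(X_{z'})-jd.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadgets}]
Let $\mathcal G$ have error $\Delta<(R+\frac12)d$. By Claim~\ref{cl:pointwise}, all its members satisfy $h_\Gamma\le f$, and every word $z$ can be assigned to a gadget $\Gamma$ with $h_\Gamma(X_z)\ge f(X_z)-\Delta$. Suppose that two words assigned to the same gadget differ in $j$ positions. Claim~\ref{cl:exchange} gives $jd\le2\Delta$, so $j\le2R$. By Theorem~\ref{thm:kleitman}, each gadget receives at most $B(k,R)$ of the $2^k$ words. This proves the lower bound.

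In a completion of $S$, every square has repair cost $\mu(s)$. So for each marking, the construction of Section~\ref{sec:upper} is a gadget for $S$ that does not depend on the completion. Theorems~\ref{thm:decode} and~\ref{thm:upper} give the three families.
\end{proof}

\section{Lower bounds for all algorithms}\label{sec:hard}

We first show that every defective pattern is hard on its own, by an amount proportional to its defect.

\begin{theorem}\label{thm:pattern}
There is an absolute constant $c>0$ with the following property. Fix a rational pattern of positive defect, and consider cubic bipartite graphs whose squares are pairwise disjoint and all have this pattern.
\begin{enumerate}
\item Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm for these graphs has error $cD$, and none has approximation ratio $1-c\,d(s)/w(s)$, where $s$ is any of the squares.
\item Finding an optimum is NP-hard even if the graphs are also planar.
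\item Under the Exponential Time Hypothesis, an optimum cannot be found in time $2^{o(k)}n^{O(1)}$, where $k$ is the number of squares.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $d$ be the defect of the pattern and put $\tau=d/3$. We begin by choosing numbers $y_1,\dots,y_4\ge\tau$ with
\begin{equation}\label{eq:dual}
\begin{aligned}
y_1+y_2&=w(e_1),&\qquad y_2+y_3&\le w(e_2)-\tau,\\
y_3+y_4&=w(e_3),& y_4+y_1&\le w(e_4)-\tau.
\end{aligned}
\end{equation}
Let $a_i=w(e_i)-2\tau$ for $i=1,3$, and let $a_i=w(e_i)-3\tau$ for $i=2,4$. These numbers are nonnegative because $\mu\ge3\tau$. Also $a_1+a_3<a_2+a_4$, because $\delta>2\tau$. With $\theta=a_2/(a_2+a_4)$, the numbers
\[
y_1=\tau+(1-\theta)a_1,\quad y_2=\tau+\theta a_1,\quad y_3=\tau+\theta a_3,\quad y_4=\tau+(1-\theta)a_3
\]
satisfy~\eqref{eq:dual}. For a vertex $v=v_i$ of a square we write $y(v)=y_i$.

Let $Q$ be a simple cubic graph with $k$ edges and independence number $\alpha(Q)$. For each edge of $Q$, take a square with the given pattern, and assign one of its light edges to each end of that edge. Every vertex $x$ of $Q$ receives three light edges. Join them into a hexagon by three \emph{connecting} edges, each going from the even-numbered end of one light edge to the odd-numbered end of the next. The resulting graph $G$ is cubic and bipartite.

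The connecting edges form a matching, and any two of our squares are joined by at most one of them. Hence $G$ has no other squares. If $Q$ is planar, draw each square along its edge of $Q$, with $v_1,\dots,v_4$ in clockwise order, and order each hexagon according to the drawing. Then $G$ is planar too.

A connecting edge $(p,q)$ gets weight $y(p)+y(q)$, except that in each hexagon one \emph{special} connecting edge is made lighter by $\tau/2$. All weights are positive. Let $Y=\sum_v y(v)$.

Let $M$ be a square-free $2$-matching of $G$ and let $N=E\setminus M$. Then $N$ covers all vertices. Suppose that $N$ covers $n_1$ vertices more than once, and that it contains $n_2$ heavy edges and $n_3$ special edges. By~\eqref{eq:dual},
\begin{align*}
w(N)&=\sum_v y(v)\deg_N(v)+\sum_{(p,q)\in N}\big(w(p,q)-y(p)-y(q)\big)\\
&\ge Y+\tau n_1+\tau n_2-\tfrac{\tau}{2}n_3 .
\end{align*}
Let $I$ be the set of vertices $x$ of $Q$ such that the only edges of $N$ touching the hexagon of $x$ are its three connecting edges. Since $N$ contains an edge of every square, $I$ is independent.

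Consider a hexagon whose special edge is in $N$. If it has no vertex covered twice and touches no heavy edge of $N$, then $N$ restricts to a perfect matching of the hexagon, and so its vertex of $Q$ is in $I$. A heavy edge touches two hexagons. Therefore $n_3\le|I|+n_1+2n_2$, and
\[
w(N)\ \ge\ Y-\tfrac{\tau}{2}|I|.
\]

Conversely, let $I$ be any independent set. Put into $N$ the connecting edges of the hexagons of $I$ and the light edges of all other hexagons. This set covers all vertices, meets every square and weighs $Y-\frac{\tau}{2}|I|$. Since $\tau/2=d/6$, we obtain
\[
\opt(G)=w(E)-Y+\tfrac{d}{6}\,\alpha(Q).
\]
Moreover, a solution with error $\Delta$ yields an independent set of size at least $\alpha(Q)-6\Delta/d$.

Maximum independent set is NP-hard in cubic planar graphs~\cite{Mohar}. Under the Exponential Time Hypothesis, it has no subexponential algorithm in cubic graphs~\cite{Amiri}. This proves the second and third statements.

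For the first statement, there is $\varepsilon_0>0$ such that approximating $\alpha(Q)$ within $1-\varepsilon_0$ is NP-hard in cubic graphs~\cite{AK}. We have $\alpha(Q)\ge|V(Q)|/4=k/6$ and $D=kd$. So error $\varepsilon_0D/36$ is NP-hard to achieve. Finally,
\[
\opt(G)\le w(E)\le k\,w(s)+Y\le\tfrac32k\,w(s),
\]
so a ratio of $1-c\,d/w(s)$ implies error at most $\frac32cD$. We can take $c=\varepsilon_0/54$.
\end{proof}

\begin{corollary}
Assume $\mathrm{P}\ne\mathrm{NP}$.
\begin{enumerate}
\item Let $\mathcal P$ be a set of rational patterns. Consider the subcubic graphs in which every square has a pattern from $\mathcal P$, the other edges having arbitrary nonnegative weights. If every pattern in $\mathcal P$ is vertex-induced or contains a zero, then the problem is solvable in time $O(n^2\log n)$. Otherwise it has no polynomial time approximation scheme.
\item For rational $0<\varepsilon\le1/4$, consider the subcubic graphs with $\delta(s)\le\varepsilon w(s)$ for every square. The best ratio achievable in polynomial time is $1-\Theta(\varepsilon)$.
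\end{enumerate}
\end{corollary}
\begin{proof}
The first statement is immediate from Theorems~\ref{thm:upper} and~\ref{thm:pattern}.

For the second, every edge lies in at most four squares, so $D\le4\varepsilon w(E)$. The edges of a subcubic graph split into four matchings, so $w(E)\le4\,\opt(G)$. Hence Theorem~\ref{thm:upper} gives ratio $1-8\varepsilon$. The lower bound is Theorem~\ref{thm:pattern} applied to the pattern $(1,1,1,1+4\varepsilon)$.
\end{proof}

If the pattern may depend on the instance, we obtain an explicit constant.

\begin{theorem}\label{thm:twelfth}
Let $\varepsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial time algorithm has error $(1/12-\varepsilon)D$, even in triangle-free subcubic graphs with pairwise disjoint squares and polynomially bounded integer weights.
\end{theorem}
\begin{proof}
Consider a system of $t$ linear equations over $\mathrm{GF}(2)$, each in three variables. Let $\nu$ be the minimum number of equations violated by an assignment. H{\aa}stad~\cite{Hastad} proved that it is NP-hard to distinguish $\nu\le\varepsilon t$ from $\nu\ge(1/2-\varepsilon)t$.

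We first build a graph $G_0$ with one component for each variable and one for each equation. Every occurrence of a variable in an equation gets one \emph{terminal} in each of the two corresponding components. A terminal has degree two, and its two edges are labelled $0$ and $1$.
\begin{itemize}
\item A variable with $p$ occurrences is a cycle of length $4p+4$, with $p$ terminals at mutual distance at least four. The edges of one perfect matching of the cycle are labelled $0$, and the others are labelled $1$.
\item For an equation, take two triangles joined by three disjoint edges, called rungs, and replace each of the nine edges by a path of length three. Choose one inner vertex on each rung as a terminal. The perfect matchings of this graph correspond bijectively to the sets of one or three rungs. The edge used at a terminal tells whether its rung is in the set. So we can choose the labels in such a way that the perfect matchings read, at the three terminals, exactly the four solutions of the equation.
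\end{itemize}
A perfect matching of $G_0$ thus consists of an assignment and of a local solution for each equation.

For each occurrence, split its terminal in the variable into vertices $v_1$ and $v_3$, which keep the edges labelled $0$ and $1$, respectively. Split its terminal in the equation into $v_2$ and $v_4$ in the same way. Add the square $(v_1,v_2,v_3,v_4)$. This creates $k=3t$ squares, and all other cycles have length at least five. Call the present vertices \emph{core} vertices. Their number $n_0$ is even. Attach a pendant edge to every core vertex of degree two, and call the resulting graph $G$.

Let $W=k+1$. In each square, $e_1$ and $e_3$ get weight $2W$, while $e_2$ and $e_4$ get weight $2W+1$. All other edges get weight $W$. Every square has defect $2$, so $D=6t$.

The complement $N$ of a square-free $2$-matching covers all core vertices and meets every square. If $N$ has $m_1$ edges in squares, of which $m_2$ are heavy, then
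\[
w(N)=W(|N|+m_1)+m_2 .
\]
We have $|N|+m_1\ge n_0/2+k$. Equality holds exactly when $N$ is a perfect matching of the core vertices with one edge in each square. Such sets correspond bijectively to the perfect matchings of $G_0$. They have $m_2\le k<W$, so a lightest $N$ is of this kind.

For such a set $N$, its edge in a square is light if the two terminals read the same label, and heavy otherwise. For a fixed assignment, the best local solution of an equation disagrees with the assignment in no place if the equation is satisfied, and in one place if it is violated. Hence
\[
\opt(G)=w(E)-W(n_0/2+k)-\nu .
\]
An algorithm with error $(1/12-\varepsilon)D=(1/2-6\varepsilon)t$ would give a number between $\nu$ and $\nu+(1/2-6\varepsilon)t$. This would distinguish the two cases.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. {\em Theoret. Comput. Sci.} 237, 2000.

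\bibitem{Amiri} S.~Akhoondian Amiri. A note on the fine-grained complexity of MIS on regular graphs. {\em Inform. Process. Lett.} 170, 2021.

\bibitem{BK} K.~B\'erczi and Y.~Kobayashi. An algorithm for $(n-3)$-connectivity augmentation problem: Jump system approach. {\em J. Combin. Theory Ser. B} 102, 2012.

\bibitem{Dantsin} E.~Dantsin, A.~Goerdt, E.~A. Hirsch, R.~Kannan, J.~Kleinberg, C.~Papadimitriou, P.~Raghavan and U.~Sch\"oning. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. {\em Theoret. Comput. Sci.} 289, 2002.

\bibitem{Gabow} H.~N. Gabow. An efficient reduction technique for degree-constrained subgraph and bidirected network flow problems. In {\em Proc. STOC}, 1983.

\bibitem{Hastad} J.~H{\aa}stad. Some optimal inapproximability results. {\em J. ACM} 48, 2001.

\bibitem{KKR} A.~Kazda, V.~Kolmogorov and M.~Rol\'inek. Even delta-matroids and the complexity of planar Boolean CSPs. {\em ACM Trans. Algorithms} 15, 2019.

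\bibitem{Kiraly} Z.~Kir\'aly. Restricted $t$-matchings in bipartite graphs. Technical report, Egerv\'ary Research Group, 2009.

\bibitem{Kleitman} D.~J. Kleitman. On a combinatorial conjecture of Erd\H{o}s. {\em J. Combin. Theory} 1, 1966.

\bibitem{KST} Y.~Kobayashi, J.~Szab\'o and K.~Takazawa. A proof of Cunningham's conjecture on restricted subgraphs and jump systems. {\em J. Combin. Theory Ser. B} 102, 2012.

\bibitem{Makai} M.~Makai. On maximum cost $K_{t,t}$-free $t$-matchings of bipartite graphs. {\em SIAM J. Discrete Math.} 21, 2007.

\bibitem{Manthey} B.~Manthey. On approximating restricted cycle covers. {\em SIAM J. Comput.} 38, 2008.

\bibitem{Mohar} B.~Mohar. Face covers and the genus problem for apex graphs. {\em J. Combin. Theory Ser. B} 82, 2001.

\bibitem{Momke} T.~M\"omke. Weighted triangle-free 2-matchings. arXiv:2612.28292, 2026.

\bibitem{NT} T.~Noguchi and T.~Terao. A PTAS for square-free 2-matching. arXiv:2612.02081, 2026.

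\bibitem{PW} K.~Paluch and M.~Wasylkiewicz. A simple combinatorial algorithm for restricted 2-matchings in subcubic graphs -- via half-edges. arXiv:2012.15775, 2020.

\bibitem{PW2} K.~Paluch and M.~Wasylkiewicz. Clique-free $t$-matchings in degree-bounded graphs. arXiv:2405.00429, 2024.

\bibitem{Takazawa} K.~Takazawa. A weighted $K_{t,t}$-free $t$-factor algorithm for bipartite graphs. {\em Math. Oper. Res.} 34, 2009.

\bibitem{Vornberger} O.~Vornberger. Easy and hard cycle covers. Technical report, Universit\"at Paderborn, 1980.

\end{thebibliography}

\end{document}
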